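\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\pt}{\partial}
\newcommand{\Ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\title[Sequential testing under monotone losses]{Bayesian sequential testing of a Brownian drift under monotone losses: the optimal boundaries and their long-term expansions to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62L10, 60G40; Secondary 62C10, 35R35}
\keywords{Sequential hypothesis testing; optimal stopping; free boundary; asymptotic expansion}

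\begin{document}

\begin{abstract}
The sign of the drift of a Brownian motion is to be tested sequentially at a constant cost per unit of time. The prior is arbitrary, subject to a Gaussian integrability condition, and the loss for a wrong decision may be any function that, on each side of zero, is non-decreasing in the magnitude of the drift. For the infinite-horizon problem, we expand both optimal boundaries at large times to all orders, with no smoothness assumption on the prior or the loss. For the $0$-$1$ loss, this replaces the limits found by Ekstr\"om and Vaicenavicius by exact rates and complete expansions. We also extend their description of the optimal test to all of these losses. In terms of a loss-weighted posterior probability, the boundaries are monotone and continuous, and they are the only continuous solution of a pair of integral equations, whether the horizon is finite or infinite. Among losses that tend to zero at neither end of the real line, no others give a shrinking continuation region for all priors and costs.
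\end{abstract}

\maketitle

\section{Introduction}

A basic problem of sequential analysis is to decide whether the drift of a Brownian motion is negative. One observes
\[X_t=Bt+W_t,\]
where $W$ is a standard Brownian motion and $B$ is an independent random variable with law $\mu$, and chooses at some stopping time between $H_0:B<0$ and $H_1:B\geq0$. Each unit of time costs $c>0$, and a wrong decision costs $L(B)$. The aim is to minimise the expected total cost, either with a deadline $T$ or without one. We call the loss $L\geq0$ \emph{monotone} if it is non-increasing on $(-\infty,0)$ and non-decreasing on $[0,\infty)$. Examples are the $0$-$1$ loss $L\equiv1$, Chernoff's loss $L(b)=|b|$, and the loss $\Ind_{\{|b|\geq a\}}$ with an indifference zone.

For a two-point prior the problem has an explicit solution \cite{Sh}. For most other priors it does not, and the classical work is about approximating the stopping boundaries. Chernoff \cite{Ch} and Bather \cite{Ba} consider normal priors. For a normal prior and $L(b)=|b|$, Breakwell and Chernoff \cite{BC} expand the boundaries at large times, and Zhitlukhin and Muravlev \cite{ZM} characterise them by an integral equation. The collapse of these boundaries also plays a central role in the model of response times in \cite{FSS}. Simons, Yao and Wu \cite{SYW} carry the heat equation approach to Chernoff's problem over to smooth priors. In discrete time, the optimality of tests with two boundaries goes back to Sobel \cite{So}.

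Our starting point is the work of Ekstr\"om and Vaicenavicius \cite{EV}, who treat general priors under the $0$-$1$ loss. They show that the boundaries for the posterior probability of $H_1$ are monotone and continuous, characterise them by integral equations when $T<\infty$, and find their limits as $t\to\infty$ when $T=\infty$. They give no rate of convergence, and they leave open both the case of other losses and uniqueness for the infinite-horizon equations. A discrete-time analogue is studied in \cite{EW}. Recently, Bayraktar and Wang \cite{BW} have shown that the posterior mean of a monotone function of the drift has a volatility which decreases along level curves, and have pointed out the use of this in proving monotonicity of stopping boundaries. Campbell and Engelund \cite{CE} obtain uniquely solvable integral equations on both horizons for smooth symmetric terminal costs and for martingales whose volatility is a function of time multiplied by a function of the state. A general prior does not give such a volatility.

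The main question of the present article is how the infinite-horizon boundaries can be computed at large times for a general prior and a general monotone loss. We answer it to all orders, under the integrability and non-triviality condition \eqref{A} alone. Let $x_0(t)$ be the value of $X_t$ at which the two decisions are equally good, let $\mu_t$ be the posterior at that point, and let $x_-(t)<x_+(t)$ be the optimal boundaries for $X$. There are two cases. The problem is \emph{separated} if the parts of $\mu$ on the two hypotheses are a positive distance apart and $L$ is $\mu$-essentially bounded away from zero. If it is not separated, then
\[\ep(t):=\frac1{4c}\int|b|L(b)\,\mu_t(\mathrm db)\to0,\]
and for every $N$,
\[x_\pm(t)=x_0(t)+\sum_{n=0}^{N-1}P_n\,(\pm\ep(t))^{n+1}+O(\ep(t)^{N+1}).\]
Here $P_0=1$ and the $P_n$ are universal polynomials in posterior moments (Theorem~\ref{T:collapse}). The prior may be asymmetric, discrete or singular, and the loss may be discontinuous. The expansion of \cite{BC} is a special case. If the problem is separated, we obtain a complete expansion around a sequential probability ratio test. Its first correction is in closed form and gives the exact rate of convergence (Theorem~\ref{T:gap}). Both theorems strengthen the long-term result of \cite{EV} already for the $0$-$1$ loss.

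To reach them, we first extend the structure theory of \cite{EV} to all monotone losses. The state variable is the posterior probability of $H_1$ under the prior proportional to $L\mu$. In this variable the boundaries are monotone and continuous (Theorem~\ref{T:structure}), and integral equations characterise them for every $T\leq\infty$ (Theorem~\ref{T:unique}). The class of monotone losses is sharp: if $L$ is not monotone and tends to zero at neither $-\infty$ nor $+\infty$, then the continuation region fails to shrink for some three-point prior and some cost (Theorem~\ref{T:converse}).

The main technical difficulty is that, for an irregular prior, the posterior has no scaling limit and its moments have no expansions in powers of $t$. We therefore expand in a small parameter read off from the posterior, on a time window whose length is the squared logarithm of that parameter. One perturbation lemma then covers both cases. Expanding in heat polynomials, and comparing with a nearby problem that is solved exactly, are ideas from \cite{BC} and \cite{Ba}. Other borrowed arguments are credited where they occur.

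The expansions are asymptotic, and we do not claim that they converge. The constants in the remainders may depend on $\mu$, $L$, $c$ and $N$. As in \cite{EV}, more general observation processes are not considered.

Section~\ref{S:reduction} reduces the test to a stopping problem, and Section~\ref{S:weighted} studies the weighted posterior along its level curves. The shape of the continuation region is found in Section~\ref{S:structure} and the integral equations in Section~\ref{S:integral}. Section~\ref{S:expansions} contains the expansions, and Section~\ref{S:examples} gives examples.

\section{The testing problem and its reduction to optimal stopping}\label{S:reduction}

Write $\R_+=[0,\infty)$ and $\R_-=(-\infty,0)$, and let $\sgn=\pm1$ on $\R_\pm$. Fix a Borel function $L:\R\to[0,\infty)$ and a horizon $T\in(0,\infty]$. A test consists of a stopping time $\tau\leq T$ of the filtration of $X$ and an $\mathcal F^X_\tau$-measurable decision $d\in\{-1,1\}$. Its Bayes risk is
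\[\E\big[L(B)\Ind_{\{d\neq\sgn B\}}+c\tau\big].\]
We assume throughout that, for some $\alpha_0>0$,
\begin{equation}\label{A}
\int e^{\alpha_0b^2}(1+L(b))\,\mu(\mathrm db)<\infty,\qquad \int_{\R_-}L\ud\mu>0,\qquad\int_{\R_+}L\ud\mu>0.
\end{equation}
For $L\equiv1$ these are the assumptions of \cite{EV}. If $L$ is $\mu$-integrable, the first holds for the posterior at every positive time. If one of the other two fails, the problem is trivial.

Put $e_b(t,x)=e^{bx-b^2t/2}$ and
\[k=\int e_b\,\mu(\mathrm db),\qquad h_\pm=\int_{\R_\pm}e_b\,L(b)\mu(\mathrm db),\qquad h=h_++h_-.\]
These functions are positive and smooth for $t>-2\alpha_0$, so $t=0$ may be treated as an interior time. They are annihilated by $\mathcal H=\pt_t+\frac12\pt_x^2$. The posterior given $X_t=x$ (see \cite[Proposition 3.1]{EV}) and its loss-weighted version are
\[\mu_{t,x}(\mathrm db)=\frac{e_b(t,x)}{k(t,x)}\mu(\mathrm db),\qquad\nu_{t,x}(\mathrm db)=\frac{e_b(t,x)}{h(t,x)}L(b)\mu(\mathrm db).\]
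Let $X_{t+s}=x+Bs+W_s$, where $B$ has law $\mu_{t,x}$ under $\P_{t,x}$ and law $\nu_{t,x}$ under $\Q_{t,x}$. The posterior risks of the two decisions are $h_+/k$ and $h_-/k$. Hence the minimal risk from $(t,x)$ is
\[V(t,x)=\inf_{\tau\leq T-t}\E_{t,x}\Big[\frac{h_+\wedge h_-}{k}(t+\tau,X_{t+\tau})+c\tau\Big].\]

Define $\pi(t,x)=h_+/h$ and $\Pi_t=\pi(t,X_t)$. In the variable $x$, the function $h_+$ is non-decreasing, while $h_-$ has a negative derivative and runs from $\infty$ to $0$. Thus $\pi(t,\cdot)$ is an increasing diffeomorphism onto $(0,1)$. We denote its inverse by $x(t,\cdot)$ and identify the points $(t,\pi)$ and $(t,x(t,\pi))$. Under $\Q$, the process $\Pi$ is the conditional probability of $\{B\geq0\}$. It is therefore a martingale, and $\Pi_\infty=\Ind_{\{B\geq0\}}$ because $X_t/t\to B$. Its volatility is
\begin{equation}\label{sigma}
\sigma(t,\pi)=\pt_x\pi(t,x)=(1-\pi)\int_{\R_+}b\,\nu_{t,x}(\mathrm db)+\pi\int_{\R_-}|b|\,\nu_{t,x}(\mathrm db).
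\end{equation}
We also set
\[f(t,\pi)=c\,\frac kh(t,x),\qquad\gamma=\frac f{\sigma^2},\qquad g(\pi)=\pi\wedge(1-\pi).\]

The density of $\Q_{t,x}$ with respect to $\P_{t,x}$ is proportional to $L(B)$, so its density process in the observation filtration is proportional to $(h/k)(t+s,X_{t+s})$. Applying this to the terminal cost and to $c\,\P_{t,x}(\tau>s)$ gives $V=(h/k)v$, where
\begin{equation}\label{v}
v(t,\pi)=\inf_{\tau\leq T-t}\E^\Q_{t,\pi}\Big[g(\Pi_{t+\tau})+\int_t^{t+\tau}f(u,\Pi_u)\ud u\Big].
\end{equation}
The two problems have the same optimal stopping times. The expected running cost in \eqref{v} is a positive multiple of $\E_{t,x}[\tau]$, so nothing changes if $\tau$ is allowed to be infinite. Finally, we write
\[U=kV=hv,\qquad\mathcal C=\{(t,\pi):t<T,\ v(t,\pi)<g(\pi)\},\]
and let $\mathcal C_t$ be the section of $\mathcal C$ at time $t$. Below, $C$ and $\kappa$ are positive constants that may change from line to line.

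\section{The loss-weighted conditional probability}\label{S:weighted}

In this section $L$ is monotone.

\subsection{Monotonicity along level curves}

Weighting by the loss has made the terminal cost the same as for the $0$-$1$ loss, at the price of a variable running cost $f$. We show that $f$ moves in the favourable direction. The assertion about $\sigma$ below is the volatility result of \cite{EV} for the prior proportional to $L\mu$. A similar use of the signs of a quadratic occurs in \cite[Lemma 3.2]{EW}.

For fixed $\pi$, let $q_t(b)=\log(e_b/h)(t,x(t,\pi))$. Then $\nu_{t,x(t,\pi)}=e^{q_t}L\mu$ and $f(t,\pi)=c\int e^{q_t}\ud\mu$.

\begin{proposition}\label{P:mono}
The integrals $\int_{\R_\pm}|b|e^{q_t}L\ud\mu$ are non-increasing in $t$, and the integrals $\int_{\R_\pm}e^{q_t}\ud\mu$ are non-decreasing. Consequently, $\sigma$ is non-increasing in $t$, while $f$ and $\gamma$ are non-decreasing.
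\end{proposition}

\begin{proof}
The masses of $\R_+$ and $\R_-$ under $e^{q_t}L\mu$ do not depend on $t$, so
\begin{equation}\label{zero}
\int_{\R_\pm}\dot q_t\,e^{q_t}L\ud\mu=0,
\end{equation}
where the dot denotes the time derivative. Hence $\dot q_t$ has a zero $\xi_+\in\R_+$ and a zero $\xi_-\in\R_-$. Being a quadratic with leading coefficient $-1/2$, it equals $\frac12(\xi_+-b)(b-\xi_-)$. For every non-decreasing function $\phi$ on $\R_+$ we thus have
\[\dot q_t(b)\big(\phi(b)-\phi(\xi_+)\big)\leq0,\qquad b\in\R_+.\]
Take $\phi(b)=b$ and integrate against $e^{q_t}L\mu$. By \eqref{zero}, this proves the first assertion on $\R_+$. Take $\phi=L$ and integrate against $e^{q_t}\mu$. This gives
\[L(\xi_+)\frac{\mathrm d}{\mathrm dt}\int_{\R_+}e^{q_t}\ud\mu\geq0.\]
If $L(\xi_+)$ were zero, then $L$ would vanish on $[0,\xi_+]$ and the integral over $\R_+$ in \eqref{zero} would be negative. So $L(\xi_+)>0$, and the second assertion follows on $\R_+$. The argument on $\R_-$ is the same.
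\end{proof}

\subsection{The posterior on the indifference curve}

Set
\[x_0(t)=x(t,1/2),\qquad\mu_t=\mu_{t,x_0(t)},\qquad\nu_t=\nu_{t,x_0(t)}.\]

\begin{lemma}\label{L:tails}
Let $\lambda$ be a non-zero finite measure on $\R$, and let $\lambda_t$ be the probability measure proportional to $e_b(t,x_0(t))\lambda(\mathrm db)$. There is $A>0$ such that, for every $R>0$,
\[\int_{|b|>A}e^{R|b|}\,\lambda_t(\mathrm db)\to0\qquad\text{as }t\to\infty.\]
In particular, each exponential moment of $\lambda_t$ stays bounded.
\end{lemma}

\begin{proof}
Choose $a>0$ such that $\lambda$ charges $[-a,a]$ and $L\mu$ charges both $[0,a]$ and $[-a,0)$. As $t\to\infty$, the function $h_+(t,at)$ is bounded away from zero and $h_-(t,at)\to0$. Also, $h_+(t,-at)$ is bounded and $h_-(t,-at)\to\infty$. Hence $|x_0(t)|\leq at$ for large $t$. For such $t\geq1$, we have $e_b(t,x_0(t))\geq e^{-3a^2t/2}$ when $|b|\leq a$, and
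\[e_b(t,x_0(t))\leq e^{-b^2t/4}\leq e^{-2a^2t-b^2/8}\]
when $|b|>4a$. Thus $A=4a$ works.
\end{proof}

Let $r$ be the $\mu$-essential infimum of $b$ on $\R_+$, let $l$ be its $\mu$-essential supremum on $\R_-$, and let $L_\pm$ be the $\mu$-essential infimum of $L$ on $\R_\pm$. The problem is \emph{separated} if
\[l<r,\qquad L_->0,\qquad L_+>0.\]
We use two small parameters. The first is always defined:
\begin{equation}\label{eps}
\ep(t)=\frac1{4c}\int|b|L(b)\,\mu_t(\mathrm db)=\frac{\sigma(t,1/2)}{2f(t,1/2)}.
\end{equation}
The second is defined for separated problems:
\begin{equation}\label{delta}
\delta(t)=\int\omega\ud\nu_t,\qquad
\omega(b)=\begin{cases}b-r+1/L_+-1/L(b),&b\in\R_+,\\ l-b+1/L_--1/L(b),&b\in\R_-.\end{cases}
\end{equation}
Note that $\omega\geq0$ holds $\mu$-a.e., and that $\delta(t)>0$ unless $\mu$ is a two-point distribution.

\begin{proposition}\label{P:dichotomy}
If the problem is not separated, then $\ep(t)\downarrow0$ as $t\to\infty$. If it is separated, then $\delta(t)\downarrow0$.
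\end{proposition}

\begin{proof}
By Proposition~\ref{P:mono}, $\ep$ is non-increasing. In a separated problem, $f\leq c/(L_-\wedge L_+)$ and $\sigma(t,1/2)\geq(r-l)/4$, so $\ep(\infty)>0$. It remains to assume $\ep(\infty)>0$ and to show that the problem is separated and that $\delta(t)\downarrow0$.

Take $\pi=1/2$ in the definition of $q_t$. By \eqref{eps} and Proposition~\ref{P:mono}, $\int e^{q_t}\ud\mu$ is bounded and $\sigma(t,1/2)$ is bounded away from zero. By Fatou's lemma, for $\mu$-a.e.\ $a\in\R_+$ there is a sequence $t_n\to\infty$ along which $q_{t_n}(a)$ is bounded above. Since $q_t''=-t$, the inequality
\[q_t(b)\leq q_t(a)-t(b-a)^2/2\]
holds on at least one of $(-\infty,a)$ and $(a,\infty)$. For $t=t_n$, the $\nu_t$-mass of that half-line is at most $C\int_{b\neq a}e^{-t_n(b-a)^2/2}L\ud\mu$, which tends to zero. As $\nu_t((-\infty,a))\geq1/2$, the half-line must eventually be $(a,\infty)$. Thus $\nu_{t_n}([0,a])\to1/2$. Lemma~\ref{L:tails} and the monotonicity of $L$ now give
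\[\lim_{t\to\infty}\int_{\R_+}b\,\nu_t(\mathrm db)\leq\frac a2,\qquad L(a)\lim_{t\to\infty}\int_{\R_+}e^{q_t}\ud\mu\geq\frac12,\]
where the limits exist by Proposition~\ref{P:mono}. Taking essential infima, we may replace $a$ by $r$ and $L(a)$ by $L_+$. The same reasoning applies on $\R_-$. Therefore $L_\pm>0$ and $0<\lim\sigma(t,1/2)\leq(r-l)/4$, so the problem is separated. Moreover,
\[\int_{\R_+}\omega\ud\nu_t=\int_{\R_+}b\,\nu_t(\mathrm db)-\frac r2+\frac1{2L_+}-\int_{\R_+}e^{q_t}\ud\mu\]
decreases to zero, and so does the integral over $\R_-$.
\end{proof}

\section{Structure of the optimal stopping problem}\label{S:structure}

\subsection{The value function}

This subsection does not require $L$ to be monotone. We use the following standard facts; see \cite[Chapter VII]{Li} and \cite[Section 2.10]{Kr}. If $\phi$ is continuous and the distribution $\mathcal H\phi$ is a locally bounded function, then $\pt_t\phi$ and $\pt_x^2\phi$ are locally in $L^p$ for every $p<\infty$. We then write $\phi\in W^{1,2}_{p,\mathrm{loc}}$. For such functions, $\pt_x\phi$ is continuous and It\^o's formula holds along Brownian motion.

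\begin{proposition}\label{P:value}
The function $v$ is continuous, and the first exit time $\tau^*$ from $\mathcal C$ is optimal. On $\{t<T\}$, we have $U\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, and
\begin{equation}\label{HU}
\mathcal HU=-ck\Ind_{\mathcal C}\quad\text{a.e.}
\end{equation}
In particular, $v(t,\cdot)$ is $C^1$ for $t<T$. In $\mathcal C$, the function $v$ is smooth and $\pt_tv+\frac12\sigma^2\pt_\pi^2v+f=0$. Finally,
\begin{equation}\label{occupation}
v(t,\pi)=\E^\Q_{t,\pi}\Big[g(\Pi_T)+\int_t^T(f\Ind_{\mathcal C})(u,\Pi_u)\ud u\Big],
\end{equation}
where $g(\Pi_T)=0$ if $T=\infty$.
\end{proposition}

\begin{proof}
Let $V(t,x;S)$ be the minimal risk when $S$ units of time remain. For $S<\infty$, it is an infimum of $\mu_{t,x}$-integrals of risk functions that do not depend on $(t,x)$ and are bounded by $L+cS$. So it is continuous in $(t,x)$, uniformly for bounded $S$. Since $g(\Pi)$ is a supermartingale, truncation of stopping times gives, for $S<S'\leq\infty$,
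\[0\leq V(t,x;S)-V(t,x;S')\leq\frac hk(t,x)\,\E^\Q_{t,x}\big[g(\Pi_{t+S})-g(\Pi_{t+S'})\big].\]
This proves continuity for $T<\infty$. For $S'=\infty$, the right-hand side is continuous in $(t,x)$ and decreases to zero as $S\to\infty$. By Dini's theorem, continuity also holds for $T=\infty$.

If $T<\infty$, the cost process in \eqref{v} is continuous and has an integrable supremum. General theory \cite[Chapter I]{PS} then shows that $\tau^*$ is optimal and that
\[v(t+s,\Pi_{t+s})+\int_t^{t+s}f(u,\Pi_u)\ud u\]
is a submartingale, and a martingale up to $\tau^*$. As $T\uparrow\infty$, the value functions decrease to the infinite-horizon one. The open continuation regions increase to the infinite-horizon region, and their exit times increase to its exit time. These statements therefore pass to $T=\infty$ by bounded and monotone convergence.

For any stopping time $\tau\leq T-t$ and any $s<T-t$, the submartingale property and the concavity of $g$ give
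\[\E^\Q[v(t+s,\Pi_{t+s})]\leq\E^\Q\Big[g(\Pi_{t+\tau\vee s})+\int_{t+s}^{t+\tau\vee s}f\Big]\leq\E^\Q\Big[g(\Pi_{t+\tau})+\int_t^{t+\tau}f\Big].\]
Thus $v(t+s,\Pi_{t+s})$ is a supermartingale. The density process of $\Q$ with respect to Wiener measure is proportional to $h$. Hence, along a driftless Brownian motion, $U$ is a supermartingale, while $U+ctk$ is a submartingale and a martingale up to $\tau^*$. In the sense of distributions, this yields the Lewy--Stampacchia type inequality (compare \cite{LS})
\[-ck\leq\mathcal HU\leq0,\]
with equality on the left in $\mathcal C$. The asserted regularity follows. Outside $\mathcal C$, one of $U-h_+$ and $U-h_-$ vanishes. The Sobolev derivatives of a function vanish a.e.\ on its zero set, so \eqref{HU} holds.

By It\^o's formula, $v(t+s,\Pi_{t+s})+\int_t^{t+s}f\Ind_{\mathcal C}$ is a local $\Q$-martingale. Also, $v$ is bounded and $v(u,\Pi_u)\to g(\Pi_T)$ as $u\uparrow T$. Localisation, followed by bounded and monotone convergence, gives \eqref{occupation}.
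\end{proof}

We shall compare starting times by a time change, in the manner of \cite{Ho}. Run on the clock of its quadratic variation, $\Pi$ becomes a Brownian motion $Z$ started at $\pi$. Since $\Pi$ stays in $(0,1)$ and $\Pi_\infty\in\{0,1\}$, its total quadratic variation is the exit time $\zeta$ of $Z$ from $(0,1)$. Calendar time is recovered from $Z$ as the unique solution of
\begin{equation}\label{clock}
\dot A_u=\sigma^{-2}(A_u,Z_u),\qquad A_0=t,
\end{equation}
which is finite on $[0,\zeta)$ and has $A_\zeta=\infty$. Stopping times of $\Pi$ and of $Z$ thus correspond to each other, and
\begin{equation}\label{timechange}
v(t,\pi)=\inf_{\tau\leq\zeta,\ A_\tau\leq T}\E\Big[g(Z_\tau)+\int_0^\tau\gamma(A_u,Z_u)\ud u\Big].
\end{equation}

\subsection{The boundaries for a monotone loss}

\begin{theorem}\label{T:structure}
Let $L$ be monotone and $T\leq\infty$. There are continuous functions $b_1,b_2$ on $[0,T)$ with $0<b_1<1/2<b_2<1$ such that
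\[\mathcal C_t=(b_1(t),b_2(t)).\]
The function $b_1$ is non-decreasing and $b_2$ is non-increasing. If $T<\infty$, both tend to $1/2$ at $T$. Moreover,
\begin{equation}\label{width}
\int_{b_1(t)}^{b_2(t)}\gamma(t,\pi)\ud\pi\leq1.
\end{equation}
\end{theorem}

\begin{proof}
Solutions of \eqref{clock} driven by the same path do not cross. Increasing $t$ therefore increases $A$. This raises the integrand in \eqref{timechange}, by Proposition~\ref{P:mono}, and reduces the set of admissible stopping times. Hence $v$ is non-decreasing in $t$, the sections $\mathcal C_t$ shrink, and
\begin{equation}\label{concave}
\pt_\pi^2v\leq-2\gamma\quad\text{in }\mathcal C.
\end{equation}
Since $v(t,\cdot)$ is $C^1$ and $v\leq g$, we have $1/2\in\mathcal C_t$. On a component of $\mathcal C_t$ not containing $1/2$, the function $g-v$ would be positive and convex with limit zero at both ends, which is impossible. So $\mathcal C_t$ is an interval $(b_1(t),b_2(t))$. On it, $v$ is concave, lies below $g$, and meets $g$ at the ends. Thus $|\pt_\pi v|\leq1$, and integration of \eqref{concave} gives \eqref{width}.

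Suppose that $b_1(t_1)=0$, and take $t_0\in(-2\alpha_0,t_1)$. Started from $(t_0,x)$ with $x<x_0(t_0)$, the optimal test cannot stop before $t_1$ unless $X$ reaches the curve $x_0$. The law $\mu_{t_0,x}$ is stochastically increasing in $x$, so the $\P_{t_0,x}$-probability of this event tends to zero as $x\to-\infty$. Hence $\liminf_{x\to-\infty}V(t_0,x)\geq c(t_1-t_0)$. This contradicts $V\leq h_+/k\to0$. So $b_1>0$, and likewise $b_2<1$.

The boundaries are right-continuous because they are monotone and $\mathcal C$ is open. Let $t_1\leq T$ be finite. For $t<t_1$ close to $t_1$, \eqref{concave} and the $C^1$ property give
\[(g-v)(t,\pi)\geq\kappa(\pi-b_1(t))^2,\qquad b_1(t)\leq\pi\leq1/2.\]
Letting $t\uparrow t_1$, we see that $v(t_1,\cdot)<g$ on $(b_1(t_1-),1/2]$. Thus $b_1(t_1-)=b_1(t_1)$ if $t_1<T$, and $b_1(t_1-)=1/2$ if $t_1=T$. The upper boundary is treated in the same way.
\end{proof}

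\begin{remark}
The posterior mean of the non-decreasing function $\sgn(b)L(b)$ is a coordinate of the kind studied in \cite{BW}. It equals $c(2\pi-1)/f(t,\pi)$, so it is non-decreasing in $\pi$ and its modulus is non-increasing in $t$. Theorem~\ref{T:structure} therefore implies that the boundaries are monotone in that coordinate too.
\end{remark}

\subsection{Necessity of a monotone loss}

\begin{theorem}\label{T:converse}
Let $T=\infty$. Suppose that $L$ is not monotone and that $\limsup L(b)>0$ both as $b\to-\infty$ and as $b\to\infty$. Then there are a three-point prior, a cost $c>0$ and times $0\leq t<t'$ such that $\mathcal C_{t'}\not\subset\mathcal C_t$.
\end{theorem}

\begin{proof}
Suppose that $0\leq a<a'$ and $L(a)>L(a')$; a failure of monotonicity on $\R_-$ is handled symmetrically. Let $\mu$ be uniform on $\{-M,a,a'\}$, where $M$ belongs to an unbounded sequence along which $L(-M)$ is bounded away from zero. Mark by $\infty$ the time-independent quantities belonging to a prior on $\{-M,a\}$. Thus
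\[f_\infty=c\Big(\frac\pi{L(a)}+\frac{1-\pi}{L(-M)}\Big),\qquad\sigma_\infty=(a+M)\pi(1-\pi).\]
With $P=e_{a'}/(L(a)e_a+L(a')e_{a'})$, a direct computation gives
\[f=f_\infty+c\pi P\Big(1-\frac{L(a')}{L(a)}\Big),\qquad\sigma=\sigma_\infty\Big(1+\frac{PL(a')(a'-a)}{a+M}\Big).\]
For $\pi\in[1/4,3/4]$ we have $f/f_\infty\geq1+\kappa P$, with $\kappa$ independent of $M$ and $c$. Since $PL(a')\leq1$, we also have $\sigma^2/\sigma_\infty^2\leq1+CP/M$. Fix $M$ so large that $\gamma>\gamma_\infty$ for these $\pi$. Using \eqref{width} for the two-point problem, fix $c$ so large that its continuation interval $I$ lies in $[1/4,3/4]$.

For $\pi\in I$ we have $L(a)e_a\leq3L(-M)e_{-M}$, and hence $x(t,\pi)\leq(a-M)t/2+C$. It follows that $P\to0$ and $\gamma\to\gamma_\infty$ uniformly on $I$ as $t\to\infty$. Using the exit time from $I$ in \eqref{timechange}, we find
\[\limsup_{t\to\infty}v(t,\pi)\leq v_\infty(\pi)<g(\pi),\qquad\pi\in I.\]
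If the sections were shrinking, they would therefore all contain $I$. Let $\pi$ be an endpoint of $I$. The time-changed form of \eqref{occupation} would then give
\[g(\pi)\geq v(0,\pi)\geq\E\int_0^\zeta\gamma(A_u,Z_u)\Ind_I(Z_u)\ud u>\E\int_0^\zeta(\gamma_\infty\Ind_I)(Z_u)\ud u=v_\infty(\pi).\]
This is absurd, since $v_\infty(\pi)=g(\pi)$.
\end{proof}

\section{Integral equations on finite and infinite horizons}\label{S:integral}

From now on $L$ is monotone. The next proof follows the scheme of Peskir \cite{Pe}, which is used in \cite{EV} for $L\equiv1$ and $T<\infty$. The infinite horizon can be included because $\Pi$ is a bounded martingale and $g(\Pi_\infty)=0$.

\begin{theorem}\label{T:unique}
Let $L$ be monotone and $T\leq\infty$. Among pairs of continuous functions on $[0,T)$ with $0<\tilde b_1\leq1/2\leq\tilde b_2<1$, the pair $(b_1,b_2)$ is the only solution of
\begin{equation}\label{inteq}
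g(\tilde b_i(t))=\E^\Q_{t,\tilde b_i(t)}\Big[g(\Pi_T)+\int_t^Tf(u,\Pi_u)\Ind_{\{\tilde b_1(u)<\Pi_u<\tilde b_2(u)\}}\ud u\Big]
\end{equation}
for $i=1,2$ and $0\leq t<T$.
\end{theorem}

\begin{proof}
By \eqref{occupation}, $(b_1,b_2)$ is a solution. Given any solution, let $\tilde{\mathcal C}$ be the region between its two curves. Let $w(t,\pi)\in[0,\infty]$ be the expectation in \eqref{inteq} with starting point $(t,\pi)$, and set $w(T,\cdot)=g$. Since all terms are non-negative, the strong Markov property gives
\begin{equation}\label{markov}
w(t,\pi)=\E^\Q_{t,\pi}\Big[w(\tau,\Pi_\tau)+\int_t^\tau(f\Ind_{\tilde{\mathcal C}})(u,\Pi_u)\ud u\Big]
\end{equation}
for every stopping time $\tau$ with values in $[t,T]$, finite or not. The hitting times below are capped at $T$.

Let $\pi\leq\tilde b_1(t)$, and let $\tau$ be the hitting time of $\tilde b_1$. Then $\Pi_\tau\leq1/2$, also when $\tau=T$, so $w(\tau,\Pi_\tau)=g(\Pi_\tau)=\Pi_\tau$. By \eqref{markov} and optional sampling for the bounded martingale $\Pi$, we get $w(t,\pi)=\pi$. The same argument applies above $\tilde b_2$. Hence $w=g$ outside $\tilde{\mathcal C}$.

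Next, let $\tau$ be the exit time from $\tilde{\mathcal C}$. Then \eqref{markov} exhibits $w$ as the cost of a stopping time in \eqref{v}, so $w\geq v$.

Suppose that $\tilde b_1(t)<b_1(t)$. Start at $\pi=\tilde b_1(t)$, and let $\tau$ be the hitting time of $b_1$. Then $w(\tau,\Pi_\tau)\geq\Pi_\tau$. By continuity of the curves and the support theorem for Brownian motion, $\Pi$ spends positive time in $\tilde{\mathcal C}$ before $\tau$ with positive probability. So \eqref{markov} gives $w(t,\pi)>\pi$, contrary to \eqref{inteq}. Thus $b_1\leq\tilde b_1$, and similarly $\tilde b_2\leq b_2$.

We now have $\tilde{\mathcal C}\subset\mathcal C$, so $w\leq v$ by \eqref{occupation}. Therefore $v=w=g$ outside $\tilde{\mathcal C}$, and the two regions coincide.
\end{proof}

\section{Long-term expansions of the boundaries}\label{S:expansions}

In this section $T=\infty$. The boundaries for the observation process are
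\[x_-(t)=x(t,b_1(t)),\qquad x_+(t)=x(t,b_2(t)).\]
Near $(t,x_0(t))$, with $t$ large, the stopping problem will be rewritten as a small perturbation of a stationary one. We first study such perturbations in general.

\subsection{A perturbation lemma}

Fix $\rho\geq0$ and $R>2$, and let
\[\mathcal L=\pt_s+\tfrac12\pt_y^2-\tfrac12\rho^2.\]
Consider families of smooth functions of $(s,y)\in[0,\infty)\times[-R,R]$, indexed by large $t$. Call a family \emph{tame} if each of its derivatives, including that of order zero, is bounded by a polynomial in $s$ that does not depend on $t$.

The unperturbed problem consists of smooth functions $G_0,K_0,u_0$ of $y$ alone and points $2-R<y_-<0<y_+<R-2$, all independent of $t$. We assume that $G_0(y)$ has the sign of $y$ for $y\neq0$, that $K_0>0$, and that
\begin{equation}\label{base}
\begin{gathered}
\mathcal LG_0=0,\qquad\mathcal Lu_0=K_0,\qquad u_0>|G_0|\ \text{on }(y_-,y_+),\\
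(u_0\mp G_0)(y_\pm)=(u_0\mp G_0)'(y_\pm)=0.
\end{gathered}
\end{equation}
It follows that $(u_0\mp G_0)''(y_\pm)=2K_0(y_\pm)>0$.

Let $\eta=\eta(t)>0$ tend to zero. The perturbed data are families $G$ and $K$ with $\mathcal LG=0$. We assume that there are tame families $G_n,K_n$, $n\geq1$, such that
\begin{equation}\label{data}
\eta^{-M-1}\Big(G-\sum_{n=0}^M\eta^nG_n\Big)\quad\text{and}\quad\eta^{-M-1}\Big(K-\sum_{n=0}^M\eta^nK_n\Big)
\end{equation}
are tame for every $M$.

We look for functions $u_n(s,y)$ and $p_n^\pm(s)$, $n\geq1$, as follows. Put $F_n^\pm=u_n\mp G_n$. We require that $\sum_{n\geq0}z^nF_n^\pm$ and its $y$-derivative vanish, as formal power series in $z$, at $y=y_\pm+\sum_{n\geq1}z^np_n^\pm(s)$. Adding the differential equation and collecting the coefficients of $z^n$, we obtain the recursion
\begin{equation}\label{recursion}
\begin{gathered}
\mathcal Lu_n=K_n\ \text{ for }y_-\leq y\leq y_+,\qquad F_n^\pm(s,y_\pm)=\Phi_n^\pm(s),\\
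2K_0(y_\pm)\,p_n^\pm(s)=\Psi_n^\pm(s)-\pt_yF_n^\pm(s,y_\pm).
\end{gathered}
\end{equation}
Here $\Phi_1^\pm=\Psi_1^\pm=0$. In general, $\Phi_n^\pm$ and $\Psi_n^\pm$ are universal polynomials with rational coefficients in the $p_j^\pm$ and the $y$-derivatives of the $F_j^\pm$ at $y_\pm$, for $j<n$. The unknown $p_n^\pm$ is absent from the first line because $\pt_yF_0^\pm(y_\pm)=0$.

The first line of \eqref{recursion} is a linear Dirichlet problem in a fixed strip. If $\phi$ denotes the boundary values it prescribes for $u_n$, its unique solution of polynomial growth is
\[u_n(s,y)=\E\Big[e^{-\rho^2\tau/2}\phi(s+\tau,y+W_\tau)-\int_0^\tau e^{-\rho^2s'/2}K_n(s+s',y+W_{s'})\ud s'\Big],\]
where $\tau$ is the exit time of $y+W$ from $(y_-,y_+)$. All moments of $\tau$ are bounded uniformly in $y$. The $s$-derivatives of $u_n$ are therefore estimated by differentiating under the expectation, and the $y$-derivatives are then estimated from the equation, up to the boundary. We extend $u_n$ to $|y|\leq R$ by Seeley's operator \cite{Se} in the variable $y$. This is a linear extension operator that is bounded in every $C^m$ norm. By induction, all $u_n$ and $p_n^\pm$ are tame. The $p_n^\pm$ do not depend on the choice of extension.

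\begin{lemma}\label{L:perturb}
Let $\Theta=(\log\eta)^2$ and $\mathcal B=[0,\Theta]\times[-R,R]$. Suppose that, for large $t$, a function $u$ belongs to $W^{1,2}_p(\mathcal B)$ for all $p<\infty$ and satisfies
\[0\leq u-|G|\leq\eta^{-3},\qquad\mathcal Lu=K\Ind_{\{u>|G|\}}\ \text{a.e.},\qquad u=|G|\ \text{ for }|y|\geq R-1.\]
Suppose also that $\{y:u(0,y)>|G(0,y)|\}$ is an interval $(z_-,z_+)$. Then, for every $N\geq1$,
\[z_\pm=y_\pm+\sum_{n=1}^{N-1}\eta^np_n^\pm(0)+O(\eta^N).\]
\end{lemma}

\begin{proof}
Let $M=2N$, and set
\[\hat u=\sum_{n=0}^M\eta^nu_n,\qquad\hat y_\pm=y_\pm+\sum_{n=1}^M\eta^np_n^\pm.\]
Every fixed polynomial in $s$ is $o(\eta^{-1/2})$ on $[0,\Theta]$. So for large $t$ we have $|\hat y_\pm-y_\pm|+|\hat y_\pm'|\leq\eta^{1/2}$ there. Also, $\hat u$, $G$ and $K$ converge to $u_0$, $G_0$ and $K_0$ uniformly on $\mathcal B$, together with their derivatives. In particular, $K\geq\kappa$ on $\mathcal B$.

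\smallskip
\noindent\underline{Step 1}: an exact solution of a nearby problem. By \eqref{data}, \eqref{recursion} and Taylor's formula, the four functions
\[(\hat u\mp G)(s,\hat y_\pm(s)),\qquad\pt_y(\hat u\mp G)(s,\hat y_\pm(s))\]
and their first derivatives in $s$ are $O(\eta^M)$ on $[0,\Theta]$. Subtract from $\hat u$ the cubic polynomial in $y$ that has these values and slopes at $\hat y_\pm(s)$. Its coefficients and their $s$-derivatives are $O(\eta^M)$. Let $\tilde u$ equal the resulting function in $\mathcal D=\{\hat y_-(s)<y<\hat y_+(s)\}$, and let $\tilde u=|G|$ in the rest of $\mathcal B$.

The function $G$ is positive above $\mathcal D$ and negative below it. Thus $\tilde u$ and $\pt_y\tilde u$ are continuous across both curves, and $\tilde u\in W^{1,2}_p(\mathcal B)$. Each $\mathcal Lu_n-K_n$ is tame and vanishes for $y\in[y_-,y_+]$. It therefore vanishes to infinite order at $y_\pm$, and is $O(\eta^M)$ within distance $\eta^{1/2}$ of that interval. Consequently,
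\begin{equation}\label{approx}
\mathcal L\tilde u=\big(K+O(\eta^M)\big)\Ind_{\mathcal D}.
\end{equation}
In the part of $\mathcal D$ within a small fixed distance of $\hat y_\pm$, we have $\pt_y^2(\tilde u-|G|)\geq K_0(y_\pm)$. In the rest of $\mathcal D$, the function $\tilde u-|G|$ is bounded away from zero by \eqref{base}. Hence
\begin{equation}\label{growth}
\tilde u-|G|\geq\kappa\min\big(y-\hat y_-(s),\hat y_+(s)-y\big)^2\quad\text{in }\mathcal D.
\end{equation}

\smallskip
\noindent\underline{Step 2}: comparison of values. On $\{u>\tilde u\}$ we have $u>|G|$, so \eqref{approx} gives $\mathcal L(u-\tilde u)\geq-C\eta^M$. The set $\{\tilde u>u\}$ is contained in $\mathcal D$, and there $\mathcal L(\tilde u-u)\geq-C\eta^M$. Both sets lie in $\{|y|<R-1\}$. Start a Brownian motion in one of them at a time $s\leq1$, and apply It\^o's formula until it leaves that set or time $\Theta$ is reached. The expected duration is at most $R^2$. The probability of reaching $\Theta$ is at most $Ce^{-\kappa\Theta}$, which is smaller than any power of $\eta$. Since $|u-\tilde u|\leq C\eta^{-3}$, we obtain
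\begin{equation}\label{close}
|u-\tilde u|\leq C\eta^M\quad\text{for }0\leq s\leq1.
\end{equation}

\smallskip
\noindent\underline{Step 3}: comparison of boundaries. By \eqref{growth} and \eqref{close},
\[z_-\leq\hat y_-(0)+C\eta^N,\qquad z_+\geq\hat y_+(0)-C\eta^N.\]
For the reverse bounds we use the non-degeneracy argument of Caffarelli \cite{Ca}. Suppose that $y_1=\hat y_+(0)+2d$ belongs to $(z_-,z_+)$, where $0<d\leq1/2$. The rectangle $\mathcal R=[0,d^2]\times[y_1-d,y_1+d]$ lies in $\mathcal B$, above $\mathcal D$. There $w=u-G$ satisfies $0\leq w\leq C\eta^M$ by \eqref{close}, and $(\pt_s+\frac12\pt_y^2)w\geq\kappa$ on $\{w>0\}$. Hence
\[w(s,y)-\tfrac\kappa2\big(s+(y-y_1)^2\big),\]
evaluated along Brownian motion from $(0,y_1)$, is a submartingale until the exit from $\mathcal R\cap\{w>0\}$. It starts at a positive value, so it is positive at some exit point. At that point $w>0$, and therefore $s+(y-y_1)^2\geq d^2$. This gives $\kappa d^2/2\leq C\eta^M$. Thus $z_+\leq\hat y_+(0)+C\eta^N$, and $z_-$ is bounded in the same way.
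\end{proof}

\subsection{The non-separated case}

For $n\geq0$, define the moments
\[m_n(t)=\int b^n\,\mu_t(\mathrm db),\qquad a_n(t)=\frac{\int b^n|b|L(b)\,\mu_t(\mathrm db)}{\int|b|L(b)\,\mu_t(\mathrm db)}.\]
They are bounded as $t\to\infty$ by Lemma~\ref{L:tails}.

\begin{theorem}\label{T:collapse}
There are polynomials $P_n$ in $m_1,\dots,m_n,a_1,\dots,a_n$, with rational coefficients independent of $\mu$, $L$ and $c$, such that the following holds. If $L$ is monotone, $T=\infty$ and the problem is not separated, then for every $N\geq1$,
\begin{equation}\label{expansion}
x_\pm(t)=x_0(t)+\sum_{n=0}^{N-1}P_n\,(\pm\ep(t))^{n+1}+O(\ep(t)^{N+1})\qquad\text{as }t\to\infty.
\end{equation}
The polynomial $P_n$ is homogeneous of degree $n$ when $m_j$ and $a_j$ are given degree $j$, and
\[P_0=1,\qquad P_1=\frac{a_1-2m_1}6,\qquad P_2=\frac{m_2-3a_2+3a_1^2-3a_1m_1+2m_1^2}6.\]
Moreover,
\begin{equation}\label{rate1}
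b_2(t)-\frac12\sim\frac12-b_1(t)\sim\frac{\big(\int|b|L\ud\mu_t\big)^2}{8c\int L\ud\mu_t}.
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{L:perturb} with $\rho=0$, $R=4$ and $\eta=\ep=\ep(t)$, which tends to zero by Proposition~\ref{P:dichotomy}. Let $k_0=k(t,x_0(t))$, and define
\[u=\frac{h/2-U}{c\ep^2k_0},\qquad G=\frac{h_+-h_-}{2c\ep^2k_0},\qquad K=\frac k{k_0},\]
with the numerators evaluated at $(t+\ep^2s,\,x_0(t)+\ep y)$. Then $\mathcal LG=0$ and
\[u-|G|=\frac{h(g-v)}{c\ep^2k_0}\geq0.\]
Equation \eqref{HU} becomes $\mathcal Lu=K\Ind_{\{u>|G|\}}$.

Let $\lambda_t$ be the measure of Lemma~\ref{L:tails} for $\lambda=|b|L\mu$. Since $h_+=h_-$ at $(t,x_0(t))$, the definition of $\ep$ gives
\[K=\int e^{\ep by-\ep^2b^2s/2}\,\mu_t(\mathrm db),\qquad G=2\int\frac{e^{\ep by-\ep^2b^2s/2}-1}{\ep b}\,\lambda_t(\mathrm db).\]
Define the heat polynomials by $e^{zy-z^2s/2}=\sum z^nH_n(s,y)$. Every derivative of $e^{zy-z^2s/2}$ in $(z,s,y)$ is bounded by $e^{R|z|}$ times a polynomial in $s$ and $|z|$. Taylor's formula in $z=\ep b$ and Lemma~\ref{L:tails} therefore give \eqref{data} with
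\[K_n=m_nH_n,\qquad G_n=2a_nH_{n+1}.\]
In particular $K_0=1$ and $G_0=2y$, and \eqref{base} holds with $u_0=1+y^2$ and $y_\pm=\pm1$.

It remains to check the a priori bounds. On $\mathcal B$, both $\ep y$ and $\ep^2s$ tend to zero uniformly. By Lemma~\ref{L:tails}, each of $k$, $h_+$, $h_-$ and $\pt_x(h_+-h_-)$ equals its value at $(t,x_0(t))$ times $1+o(1)$, uniformly on $\mathcal B$. The same is then true of $f$ and of
\[\sigma=\frac{h_-\,\pt_xh_++h_+\,(-\pt_xh_-)}{h^2},\]
since both terms in the numerator are non-negative. By \eqref{eps},
\[\gamma\ud\pi=\frac f\sigma\,\ep\ud y=\big(\tfrac12+o(1)\big)\ud y.\]
So, by \eqref{width}, each section of the continuation region meets $[-4,4]$ in an interval of length at most $2+o(1)$. This interval contains the zero of $G(s,\cdot)$, which is $o(1)$. Hence $u=|G|$ for $|y|\geq3$. Finally, $h/k=c/f$ is bounded on $\mathcal B$ by Proposition~\ref{P:mono}, so $u-|G|=O(\ep^{-2})$. Lemma~\ref{L:perturb} now applies, with $z_\pm=(x_\pm(t)-x_0(t))/\ep$.

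We turn to the coefficients. With polynomial data, the Dirichlet problem in \eqref{recursion} has a polynomial solution. Indeed, starting from the highest power of $s$, the coefficient of each power is found by integrating twice in $y$ and fitting two boundary values. So $P_n:=p_n^+(0)$ is a universal polynomial in the moments, with rational coefficients. Rescaling the formal variable $z$ shows its homogeneity. Since $H_n$ has the parity of $n$ in $y$, the formal problem is invariant under $(y,z)\mapsto(-y,-z)$, which gives $p_n^-=(-1)^{n+1}p_n^+$. This proves \eqref{expansion}.

At first order, \eqref{recursion} gives
\[u_1=a_1(1-s)y+\tfrac13(m_1+a_1)(y^3-y),\qquad p_1^\pm=\tfrac12a_1s+\tfrac16(a_1-2m_1).\]
At second order, $\Phi_2^+=(p_1^+)^2$ and $\Psi_2^+=-p_1^+\pt_y^2F_1^+(s,1)=-2m_1p_1^+$. The solution is $u_2=\frac14a_1^2s^2+s\phi_1(y)+\phi_0(y)$, where $\phi_0$ is even and
\[\phi_1=a_1P_1-a_2+\tfrac12(m_2+a_1^2)(1-y^2),\qquad\phi_0''=m_2y^2-2\phi_1.\]
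Then $2P_2=a_2-\phi_0'(1)-2m_1P_1$, which is the stated value. Since $\sigma$ is constant on $\mathcal B$ up to a factor $1+o(1)$, both distances in \eqref{rate1} are asymptotic to $\sigma(t,1/2)\ep(t)$. This equals the right-hand side of \eqref{rate1}.
\end{proof}

\subsection{The separated case}

Put $m=(l+r)/2$ and $\rho=(r-l)/2$. The limiting problem is the two-point problem with drifts $\pm\rho$ and losses $L_\pm$. For it,
\[\gamma_\infty(\pi)=\frac{c\,\big(\pi/L_++(1-\pi)/L_-\big)}{4\rho^2\pi^2(1-\pi)^2}.\]
Its boundaries are constants $\beta_1<1/2<\beta_2$. By Proposition~\ref{P:value}, they are determined by
\[\int_{\beta_1}^{\beta_2}\gamma_\infty(\pi)\ud\pi=1,\qquad\int_{\beta_1}^{\beta_2}\big(\pi-\tfrac12\big)\gamma_\infty(\pi)\ud\pi=0.\]
Let $\pi_\infty(y)=1/(1+e^{-2\rho y})$. Define $y_\pm$ by $\pi_\infty(y_-)=\beta_1$ and $\pi_\infty(y_+)=\beta_2$, and let $\Delta=y_+-y_-$. With $E_b(s,y)=\exp\big((b-m)y-\frac12((b-m)^2-\rho^2)s\big)$, set
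\begin{equation}\label{gapdata}
\begin{aligned}
G&=\frac12\int\sgn(b)E_b\,\nu_t(\mathrm db),&\qquad G_0&=\frac12\sinh\rho y,\\
K&=c\int\frac{E_b}{L(b)}\,\nu_t(\mathrm db),&K_0&=\frac c2\Big(\frac{e^{\rho y}}{L_+}+\frac{e^{-\rho y}}{L_-}\Big).
\end{aligned}
\end{equation}
If $v_\infty$ is the value function of the limiting problem, let $u_0=(\frac12-v_\infty(\pi_\infty(y)))\cosh\rho y$ on $[y_-,y_+]$, continued analytically in $y$. Let $Q_n^\pm(t)$ be the value of $p_n^\pm(0)$ produced by \eqref{recursion} when the first-order data are $G-G_0$ and $K-K_0$ and all higher-order data are zero. It is a homogeneous polynomial functional of degree $n$ in these two differences.

The first correction is expressed through
\[\psi(\theta)=\frac{2\theta}{1-e^{-2\theta\Delta}},\qquad\chi(\theta)=\frac{\Delta\psi(\theta)-1}\theta\]
and
\begin{align*}
J_1(b)&=\sgn(b)L(b)\psi(b-m)-c\chi(b-m),\\
J_2(b)&=-\sgn(b)L(b)\psi(m-b)-c\chi(m-b).
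\end{align*}

\begin{theorem}\label{T:gap}
Let $L$ be monotone and $T=\infty$. Suppose that the problem is separated and that $\mu$ is not a two-point distribution. Then, as $t\to\infty$, we have $Q_n^\pm(t)=O(\delta(t)^n)$ and, for every $N\geq1$,
\begin{equation}\label{expansion2}
x_\pm(t)=x_0(t)+y_\pm+\sum_{n=1}^{N-1}Q_n^\pm(t)+O(\delta(t)^N).
\end{equation}
Furthermore, $b_1(t)\uparrow\beta_1$ and $b_2(t)\downarrow\beta_2$, and for $i=1,2$,
\begin{equation}\label{rate2}
|b_i(t)-\beta_i|=\frac{\rho\beta_i(1-\beta_i)}c\int J_i\ud\mu_{t,x(t,\beta_i)}+O(\delta(t)^2).
\end{equation}
The integral lies between two positive constant multiples of $\delta(t)$ for large $t$. Thus $\delta(t)$ is the exact order of convergence of both boundaries.
\end{theorem}

\begin{proof}
\underline{Step 1}: the expansion. Evaluate $U$, $k$ and $h_\pm$ at $(t+s,\,x_0(t)+ms+y)$, and put
\[\Lambda=h(t,x_0(t))\,e^{my+(m^2-\rho^2)s/2},\qquad u=\frac{h/2-U}\Lambda.\]
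The functions in \eqref{gapdata} are then $G=(h_+-h_-)/(2\Lambda)$ and $K=ck/\Lambda$. In these coordinates $\mathcal L(\phi/\Lambda)=(\mathcal H\phi)/\Lambda$ for every $\phi$. Hence $\mathcal LG=0$ and $\mathcal Lu=K\Ind_{\{u>|G|\}}$. The same transformation of the limiting problem gives $G_0$, $K_0$ and $u_0$, so \eqref{base} follows from Proposition~\ref{P:value}.

Let $b^*=r$ for $b\in\R_+$ and $b^*=l$ for $b\in\R_-$. For $\mu$-a.e.\ $b$, the segment from $b^*$ to $b$ stays at distance at least $\rho$ from $m$. So, for any fixed $R$, every $(s,y)$-derivative of $E_b-E_{b^*}$ is bounded on $|y|\leq R$ by
\[C(1+s)\,|b-b^*|\,e^{(R+1)|b|}.\]
Recall that $\nu_t(\R_\pm)=1/2$. Lemma~\ref{L:tails}, applied to $\lambda=\omega L\mu$, now shows that
\begin{equation}\label{tame}
G_1=\frac{G-G_0}\delta,\qquad K_1=\frac{K-K_0}\delta,\qquad\frac1\delta\Big(\frac{h_\pm}\Lambda-\frac12e^{\pm\rho y}\Big)
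\end{equation}
are tame. Thus \eqref{data} holds with $\eta=\delta(t)$ and $G_n=K_n=0$ for $n\geq2$. By \eqref{tame}, $u-|G|\leq h/\Lambda$ is bounded on $\mathcal B$, and $\pi\to\pi_\infty(y)$ uniformly on $\mathcal B$. Choose $R>2+\max|y_\pm|$ such that
\[\pi_\infty(1-R)<b_1(0),\qquad\pi_\infty(R-1)>b_2(0).\]
Since the continuation region shrinks, $u=|G|$ for $|y|\geq R-1$ when $t$ is large. Lemma~\ref{L:perturb} gives \eqref{expansion2}, with $Q_n^\pm=\delta^np_n^\pm(0)$. In particular, $b_i(t)\to\beta_i$.

\smallskip
\noindent\underline{Step 2}: the first correction. We treat $i=1$; the case $i=2$ is its mirror image. By \eqref{tame}, the point $\bar x=x(t,\beta_1)-y_-$ equals $x_0(t)+O(\delta)$. The density of $\nu_{t,\bar x}$ with respect to $\nu_t$ is $1+O(\delta e^{|b|})$. By Lemma~\ref{L:tails}, the families in \eqref{tame} remain tame if $x_0(t)$ and $\nu_t$ are replaced by $\bar x$ and $\nu_{t,\bar x}$. We make this replacement, after which Step 1 applies as before.

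The function $F=F_0^-+\delta F_1^-=u_0+\delta u_1+G$ solves $\mathcal LF=K$ in the strip, with $F=0$ at $y_-$ and $F=2G$ at $y_+$. Hence $F=\int E_b\,\phi_b(y)\,\nu_{t,\bar x}(\mathrm db)$, where
\[\tfrac12\phi_b''+(b-m)\phi_b'=\frac c{L(b)},\qquad\phi_b(y_-)=0,\qquad\phi_b(y_+)=\sgn b.\]
Solving this equation gives $\phi_b'(y_-)=J_1(b)/L(b)=:j(b)$. Therefore
\[\pt_yF(0,y_-)=\int e^{(b-m)y_-}j(b)\,\nu_{t,\bar x}(\mathrm db)=\frac{K(0,y_-)}c\int J_1\ud\mu_{t,x(t,\beta_1)}.\]
By \eqref{recursion}, the left-hand side equals $-2K_0(y_-)\delta p_1^-(0)=O(\delta)$. Since $K(0,y_-)=K_0(y_-)+O(\delta)$, the last integral is $O(\delta)$, and Lemma~\ref{L:perturb} with $N=2$ gives
\[x_-(t)=x(t,\beta_1)-\frac1{2c}\int J_1\ud\mu_{t,x(t,\beta_1)}+O(\delta^2).\]
Between $x_-(t)$ and $x(t,\beta_1)$ we have $\pt_x\pi=2\rho\beta_1(1-\beta_1)+O(\delta)$, by \eqref{tame}. This proves \eqref{rate2}.

\smallskip
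\noindent\underline{Step 3}: the lower bound. The representations
\[\frac1{\psi(\theta)}=\int_0^\Delta e^{-2\theta z}\ud z,\qquad\frac{\chi(\theta)}{\psi(\theta)}=2\int_0^\Delta(\Delta-z)e^{-2\theta z}\ud z\]
show that $\psi>0$, that $\psi'>0$ and that $\chi/\psi$ is decreasing. They also show that $\chi/2$ is the mean of $\Delta-z$ under the density proportional to $e^{-2\theta z}$ on $[0,\Delta]$. So $\chi$ is positive and increasing.

Let $j_\pm=\pm\psi(\pm\rho)-c\chi(\pm\rho)/L_\pm$. The calculation of Step 2 for the limiting problem, together with $\pt_yF_0^-(y_-)=0$, gives
\begin{equation}\label{balance}
\beta_1j_++(1-\beta_1)j_-=0.
\end{equation}
Since $j_-<0$, we have $j_+>0$. Writing $\theta=b-m$, we obtain for $\mu$-a.e.\ $b$ that
\begin{align*}
j(b)-j_+&\geq j_+\Big(\frac{\psi(\theta)}{\psi(\rho)}-1\Big)+c\chi(\theta)\Big(\frac1{L_+}-\frac1{L(b)}\Big),&&b\in\R_+,\\
j(b)-j_-&\geq\psi(-\rho)-\psi(\theta)+c\chi(\theta)\Big(\frac1{L_-}-\frac1{L(b)}\Big),&&b\in\R_-.
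\end{align*}
The right-hand sides are non-negative. On any interval $[-A,A]$ they are at least a positive multiple of $\omega(b)$. By Lemma~\ref{L:tails}, we can choose $A$ such that $\int_{[-A,A]}\omega\ud\nu_t\geq\delta/2$ for large $t$. The density of $\nu_{t,x(t,\beta_1)}$ with respect to $\nu_t$ is bounded away from zero on $[-A,A]$. Since $\nu_{t,x(t,\beta_1)}(\R_+)=\beta_1$, \eqref{balance} yields $\int j\ud\nu_{t,x(t,\beta_1)}\geq\kappa\delta$. Finally,
\[\int J_1\ud\mu_{t,x(t,\beta_1)}=\frac hk\int j\ud\nu_{t,x(t,\beta_1)}\geq(L_-\wedge L_+)\,\kappa\delta.\qedhere\]
\end{proof}

\section{The normal prior and other examples}\label{S:examples}

Let $T=\infty$, and let $\xi$ be a standard normal random variable with density $\varphi$.

\begin{example}[Normal prior]
Let $\mu$ be normal with variance $1/t_0$, and write $t'=t+t_0$. If $L$ is even, then $\mu_t$ is centred normal with variance $1/t'$, and the $P_n$ of odd index vanish. For $L(b)=|b|^\alpha$ with $\alpha\geq0$, we have $m_2=1/t'$ and $a_2=(2+\alpha)/t'$. Theorem~\ref{T:collapse} gives
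\[x_\pm(t)=x_0(t)\pm\ep\Big(1-\frac{5+3\alpha}{6t'}\,\ep^2+O(\ep^4t^{-2})\Big),\qquad\ep=\frac{\E|\xi|^{1+\alpha}}{4c\,(t')^{(1+\alpha)/2}}.\]
For $\alpha=1$, the half-width of the continuation region is
\[\frac1{4ct'}\Big(1-\frac1{12c^2(t')^3}+O(t^{-6})\Big),\]
which recovers the beginning of the expansion in \cite{BC}. For the loss $\Ind_{\{|b|\geq a\}}$ with $a>0$, we find $\ep=\varphi(a\sqrt{t'})/(2c\sqrt{t'})$. An indifference zone thus makes the region collapse exponentially fast.
\end{example}

\begin{example}[A density at the origin]
Suppose that, near zero, $\mu$ has a density which is continuous and positive at zero, and let $L(b)=|b|^\alpha$ with $\alpha\geq0$. The law of $\sqrt t\,B$ under $\mu_{t,z\sqrt t}$ converges with all its moments to that of $z+\xi$, locally uniformly in $z$. Hence $x_0(t)=o(\sqrt t)$, and \eqref{rate1} becomes
\[b_2(t)-\frac12\sim\frac12-b_1(t)\sim\frac{(\E|\xi|^{1+\alpha})^2}{8c\,\E|\xi|^\alpha}\;t^{-1-\alpha/2}.\]
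For such priors, the boundaries of \cite{EV}, which correspond to $\alpha=0$, approach $1/2$ at the exact rate $1/t$, with a constant that does not depend on the prior.
\end{example}

\begin{example}[Finitely many drifts]
Let $\mu$ have finitely many atoms, at least three, and let $L$ be monotone and positive at each of them. The problem is separated. Since $\delta(t)\to0$, the $\nu_t$-masses of $l$ and $r$ tend to $1/2$, so $x_0(t)=mt+O(1)$. Any other atom $b$ then has $\nu_t$-mass of order $e^{-(b-l)(b-r)t/2}$. By Theorem~\ref{T:gap}, both $\beta_1-b_1(t)$ and $b_2(t)-\beta_2$ are of exact order $e^{-\lambda t}$, where $\lambda$ is the least value of $(b-l)(b-r)/2$ over the atoms $b\notin\{l,r\}$.
\end{example}

\end{document}
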